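\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\bbA}{\mathbb{A}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{The Exact Performance Ratio of Lookahead Schemes under Diminishing Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under diminishing returns, the myopic scheme for a control problem of horizon $K$ earns at least $1-e^{-1}$ of the optimal value, while exact dynamic programming earns all of it. Between the two lie the approximate dynamic programming (ADP) schemes that plan $N$ steps ahead, act once, and plan again. This paper determines the fraction of optimal that each of them guarantees. It is exactly
\[
1-\frac{(1-1/K)^{K-N}}{1+\sum_{j=K-N}^{K-1}1/j},
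\]
and we also give the exact fraction in terms of two curvatures. For large $K$, looking ahead over half of the horizon raises the guarantee only from $0.632$ to $0.642$. Looking ahead over all but one step can still lose a fraction $(1+o(1))/\ln K$, compared with about $1/K$ for submodular set functions. The bound holds, and is asymptotically tight, for string-submodular and for adaptive submodular objectives. As $N/K\to1$, no scheme that sees only $N$ steps ahead has an asymptotically smaller loss under our curvature conditions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} stochastic control and adaptive sensing, the expected value-to-go (EVTG) in Bellman's equation is rarely available, and approximate dynamic programming (ADP) substitutes something cheaper. A standard substitute is the optimal value of a shorter problem. The resulting scheme optimizes over the next $N$ of the $K$ stages, applies the first action, and repeats. It is called limited lookahead, receding-horizon control, or model-predictive control \cite{Ber05}.

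Liu, Chong, Pezeshki, and Zhang \cite{LCPZ} proposed measuring an ADP scheme by the fraction $\beta$ of the optimal value that it is sure to earn. They observed that every ADP scheme is greedy for a surrogate function on strings of policies, and they bounded $\beta$ by curvatures of the surrogate. Their viewpoint suggests a question. Take a problem with diminishing returns, so that $\beta\approx1-e^{-1}$ when the EVTG is ignored, and improve the approximation one step of value iteration at a time. \emph{How does $\beta$ climb from $1-e^{-1}$ to $1$?} The bound in \cite{LCPZ} does not say, because its monotoneity hypothesis generally fails as soon as $N\ge2$ (Remark~\ref{rem:surrogate}).

Here, we answer this question exactly. Earlier ratio bounds mostly concern $N=1$. They cover set functions \cite{NWF78}, string functions \cite{StG08,ZhC16,VLCP24}, and adaptive submodular functions \cite{GoK11}. For set functions, \cite{NWF78} also treats a greedy rule that commits to $N$ elements at a time. For strings and in the adaptive setting, we know of no guarantee for $N<K$ beyond the myopic one, and of no comparison of the $N$-step and $K$-step optima beyond the greedy factor $1-(1-1/K)^N$. Receding-horizon bounds such as \cite{GrR08} concern infinite-horizon costs under different hypotheses. In a model with advance information and no diminishing returns, the ratio can be exponentially small \cite{Mer26}.

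Our results go beyond this work in three respects: (1) We find the exact ratio for every $K$, every $N$, and every value of two curvatures, along with the exact worst ratio of the $N$-step optimum to the $K$-step optimum; (2) We show that the answer is asymptotically unchanged in the narrower classes of \cite{StG08} and \cite{GoK11}; (3) We show that, for $N$ close to $K$, the loss is shared by every scheme that sees only $N$ steps ahead.

With $N/K\to\theta<1$ and $K\to\infty$, the ratio under diminishing returns tends to
\begin{equation}\label{eq:limit}
1-\frac{e^{-(1-\theta)}}{1+\ln\frac1{1-\theta}}.
\end{equation}
For submodular set functions the exact limit is instead $1-(1-\theta)e^{-(1-\theta)}$. The two are far apart:
\begin{center}
\begin{tabular}{l|cccc}
$\theta$ & $0$ & $0.5$ & $0.9$ & $0.99$\\ \hline
strings, adaptive & $0.632$ & $0.642$ & $0.726$ & $0.823$\\
sets & $0.632$ & $0.697$ & $0.910$ & $0.990$
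\end{tabular}
\end{center}
For small $\theta$, \eqref{eq:limit} exceeds $1-e^{-1}$ by only about $\theta^3/(6e)$. The reason for the gap is that an optimal set can be shortened by dropping its least valuable elements. An optimal policy may need its least valuable steps first, to prepare or to locate the most valuable ones.

Section~\ref{sc:control} defines the schemes. Section~\ref{sc:strings} states the results for string optimization, and Section~\ref{sc:adp} carries them over to ADP. The longer proofs are in the appendices.

\section{Stochastic Optimal Control and Lookahead}\label{sc:control}

\subsection{Stochastic Optimal Control}

We use the model of \cite{LCPZ}. The state set $\mathcal X$ and the action set $\mathcal A$ are finite. Action $a$ in state $x$ earns $r(x,a)\ge0$. From a given $x_1$, the state evolves by $x_{k+1}=h(x_k,a_k,\xi_k)$, where the $\xi_k$ are i.i.d. The problem is to choose policies $\pi_1,\ldots,\pi_K:\mathcal X\to\mathcal A$ that maximize $\sum_{k=1}^K\Ex[r(x_k,\pi_k(x_k))]$.

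\subsection{Dynamic Programming}

The optimal $n$-step values satisfy $J_0\equiv0$ and
\[
J_n(x)=\max_{a\in\mathcal A}\{r(x,a)+\Ex[J_{n-1}(h(x,a,\xi_1))]\}.
\]
History-dependent policies do no better. The optimal value of the problem is $J_K(x_1)$.

\subsection{Lookahead Schemes}

An ADP scheme uses $\hat\pi_k(x)\in\argmax_a\{r(x,a)+W_{k+1}(x,a)\}$, where $W_{k+1}$ approximates the EVTG. The \emph{$N$-step lookahead scheme} has
\begin{equation}\label{eq:W}
W_{k+1}(x,a)=\Ex[J_{\min\{N-1,K-k\}}(h(x,a,\xi_k))].
\end{equation}
It is myopic for $N=1$ and optimal for $N=K$. Throughout, $1\le N<K$ and $d=K-N$.

\section{Bounding Lookahead Solutions}\label{sc:strings}

\noindent\emph{String Optimization:} Let $\bbA$ be a finite set of letters, and let $f:\bbA^*\to\mathbb R_+$ be a function on strings with $f(\emptyset)=0$. We write $(M,B)$ for concatenation and call $f(M,a)-f(M)$ the \emph{gain} of $a$ after $M$. Put
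\[
F_n(M)=\max_{|B|=n}f(M,B)-f(M).
\]
Let $O_K$ be an optimal string of length $K$, and assume that $f(O_K)=F_K(\emptyset)>0$.

\noindent\emph{Monotoneity and Diminishing Return:} The function $f$ is \emph{prefix-monotone} if all gains are nonnegative, and \emph{postfix-monotone} if $f(M,B)\ge f(B)$ for all $M,B$. It has \emph{diminishing returns} if the gain of a letter never rises as the string is extended. We call $f$ \emph{string-submodular} if it has all three properties. This is the setting of \cite{StG08}.

\noindent\emph{Lookahead strategy:} A string $A_K=(a_1,\ldots,a_K)$ with prefixes $A_k$ is an \emph{$N$-step lookahead strategy} if, for each $k$,
\[
a_k\in\argmax_{a\in\bbA}\{f(A_{k-1},a)+F_{\min\{N-1,K-k\}}(A_{k-1},a)\}.
\]

\begin{remark}\label{rem:surrogate}
This is the greedy strategy for the surrogate $\tilde f(M)=f(M)+F_{\min\{N-1,K-|M|\}}(M)$ of \cite{LCPZ}. If $N\ge2$ and $|M|=K-1$, then $\tilde f(M,a)<\tilde f(M)$ for every $a$ whose gain is not maximal. Hence $\tilde f$ is not prefix-monotone unless all last actions tie. We therefore place our hypotheses on $f$.
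\end{remark}

\noindent\emph{Curvatures:} Let $0<\eta\le1$ and $0\le\sigma<1$. We say that $f$ has \emph{curvatures} $(\eta,\sigma)$ if, for all $|M|,|B|<K$ and $a\in\bbA$,
\begin{align}
F_K(M)&\ge f(O_K)-\eta f(M),\label{eq:eta}\\
F_1(M)&\ge(1-\sigma)\big(f(M,B,a)-f(M,B)\big).\label{eq:sigma}
\end{align}
Postfix monotoneity gives \eqref{eq:eta} with $\eta=1$, and diminishing returns give \eqref{eq:sigma} with $\sigma=0$. Condition \eqref{eq:eta} relaxes the backward curvature of \cite{ZhC16}, and \eqref{eq:sigma} is modeled on the forward curvature of \cite{LCPZ}. They play the roles of $\eta$ and $\sigma$ in \cite{LCPZ} but are different quantities: they are imposed after every $M$, and they involve strings of length up to $2K-1$.

Define $p=(1-\sigma)/(K-\sigma)$, $H_0=0$, and
\begin{equation}\label{eq:H}
H_{t+1}=H_t+(1-\sigma)\frac{1+(1-\eta)H_t}{d+t},\quad 0\le t<N.
\end{equation}
For $\eta=1$ this gives $H_N=(1-\sigma)\sum_{j=d}^{K-1}1/j$. In general, $1+(1-\eta)H_N=\prod_{j=d}^{K-1}(1+(1-\sigma)(1-\eta)/j)$.

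\begin{thm}\label{thm:bound}
If $f$ is prefix-monotone with curvatures $(\eta,\sigma)$, then
\begin{equation}\label{eq:trunc}
\frac{F_N(\emptyset)}{F_K(\emptyset)}\ge\frac{H_N}{1+H_N},
\end{equation}
and every $N$-step lookahead strategy has $f(A_K)\ge\beta_Nf(O_K)$, where
\begin{equation}\label{eq:beta}
\beta_N=\frac1\eta\left[1-(1-\eta p)^{K-N}\left(1-\frac{\eta H_N}{1+H_N}\right)\right].
\end{equation}
\end{thm}
\emph{Proof.} See Appendix A.

\begin{thm}\label{thm:exact}
For all $K$, $N$, $\eta$, and $\sigma$, there are a prefix-monotone $f$ with curvatures $(\eta,\sigma)$ and an $N$-step lookahead strategy for which both bounds in Theorem~\ref{thm:bound} are equalities. If $\sigma=0$, then $f$ has diminishing returns. No tie-breaking rule guarantees more than $\beta_N$.
\end{thm}
\emph{Proof.} See Appendix B.

For $N=1$ we get $\beta_1=(1-(1-\eta p)^K)/\eta$, which has the form of the bound in \cite{LCPZ}. For $(\eta,\sigma)=(1,0)$ we get $\beta_N=1-\delta(K,N)$, where
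\[
\delta(K,N)=\frac{(1-1/K)^{K-N}}{1+\sum_{j=K-N}^{K-1}1/j}.
\]
For example, with $K=100$ and $N=99$ the guarantee is just under $0.84$.

\noindent\emph{Connection to Submodularity:} A monotone submodular set function becomes string-submodular when it is applied to the set of letters of a string. For such functions lookahead is worth much more.

\begin{prop}\label{prop:sets}
Over monotone submodular set functions, the worst ratio of an $N$-step lookahead strategy is exactly $1-(1-N/K)(1-1/K)^{K-N}$.
\end{prop}
\emph{Proof.} See Appendix C.

Condition \eqref{eq:eta} is weaker than postfix monotoneity, but this does not account for the gap between sets and strings.

\begin{thm}\label{thm:string}
Over string-submodular functions, the worst ratio of an $N$-step lookahead strategy is $1-(1-o(1))\,\delta(K,N)$ as $K\to\infty$, uniformly in $N$.
\end{thm}
\emph{Proof.} See Appendix D.

\noindent\emph{Other Uses of Lookahead:} Say that a scheme, possibly randomized, has \emph{range} $N$ if its $k$th action depends on $f$ only through strings of length at most $k-1+N$. Let $\lambda=\ln(K/d)$. The $N$-step lookahead strategy has range $N$, and it loses at most a fraction $\delta(K,N)<1/\lambda$ under curvatures $(1,0)$. This is asymptotically the least possible loss.

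\begin{thm}\label{thm:any}
For every scheme of range $N$, there is a prefix-monotone $f$ with diminishing returns and curvatures $(1,0)$ on which the expected ratio of the scheme is at most $1-(1-O(\lambda^{-1/2}))/\lambda$, as $\lambda\to\infty$.
\end{thm}
\emph{Proof.} See Appendix E.

\section{Bounding ADP Schemes}\label{sc:adp}

\subsection{Lookahead over Policy Strings}

Following \cite{LCPZ}, take the policies $\pi:\mathcal X\to\mathcal A$ as letters, and set $f(\pi_1,\ldots,\pi_k)=\sum_{i=1}^k\Ex[r(x_i,\pi_i(x_i))]$. This function is prefix-monotone. If $x_M$ is the random state reached after $M$, then dynamic programming gives $F_n(M)=\Ex[J_n(x_M)]$. Thus, for $|M|=k-1$,
\begin{multline*}
f(M,\pi)+F_{\min\{N-1,K-k\}}(M,\pi)\\
=f(M)+\Ex[r(x_M,\pi(x_M))+W_{k+1}(x_M,\pi(x_M))].
\end{multline*}
The policy $\hat\pi_k$ maximizes the integrand at every state, so it maximizes the expectation. This is the argument of \cite[Thm.~2]{LCPZ}. Hence the ADP scheme \eqref{eq:W} is an $N$-step lookahead strategy for $f$.

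Conversely, a string problem is a deterministic control problem whose state is the string played so far, recorded up to length $2K$. This identification preserves \eqref{eq:eta} and \eqref{eq:sigma}. Theorems~\ref{thm:bound} and~\ref{thm:exact} now give the following.

\begin{thm}\label{thm:adp}
If the policy-string function has curvatures $(\eta,\sigma)$, then the $N$-step lookahead scheme earns at least $\beta_NJ_K(x_1)$ in expectation. The factor $\beta_N$ is the best possible for all $K$, $N$, $\eta$, and $\sigma$.
\end{thm}

By iteration, curvatures $(1,0)$ hold whenever every transition $x'=h(x,a,\xi_1)$ satisfies
\[
\Ex[J_1(x')]\le J_1(x),\qquad J_K(x)\le r(x,a)+\Ex[J_K(x')].
\]
The second condition is akin to the immediate-rewards property of \cite{ChF09}.

\subsection{Adaptive Submodular Objectives}

In the model of Golovin and Krause \cite{GoK11}, finitely many items have random states $\Phi$ with a known joint law, and selecting an item shows its state. The utility is $u(S,\Phi)$, with $u(\emptyset,\Phi)=0$. Given the observations $\psi$ on a selected set $S$, let
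\[
\Delta(e|\psi)=\Ex[u(S\cup\{e\},\Phi)-u(S,\Phi)\mid\psi].
\]
The utility is \emph{adaptive monotone} if $\Delta\ge0$, and \emph{adaptive submodular} if $\Delta(e|\psi)$ never rises as $\psi$ is extended. This is a control problem with state $\psi$ and reward $\Delta(e|\psi)$.

\begin{thm}\label{thm:adaptive}
For adaptive monotone, adaptive submodular utilities, the $N$-step lookahead scheme earns at least a fraction $1-\delta(K,N)$ of the optimal $K$-step value. Its worst ratio is $1-(1-o(1))\,\delta(K,N)$ as $K\to\infty$, uniformly in $N$, even if every $u(\cdot,\Phi)$ is monotone submodular.
\end{thm}
\emph{Proof.} See Appendix F.

So the need to gather information is enough to turn the ratio of Proposition~\ref{prop:sets} into \eqref{eq:limit}. We do not know the exact finite-$K$ ratios for the classes in Theorems~\ref{thm:string} and~\ref{thm:adaptive}, or the best scheme of range $N$ when $N/K$ is a fixed fraction.

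\section{Appendix A: Proof of Theorem 1}

First, we prove \eqref{eq:trunc}. Let $L=F_K(\emptyset)-F_N(\emptyset)\ge0$. Let $G_t$ be the prefixes of a greedy string, and put $g_t=f(G_t)$, so that $F_1(G_t)=g_{t+1}-g_t$.

Fix $t<N$. By \eqref{eq:eta}, some $B$ of length $K$ has $f(G_t,B)\ge f(O_K)+(1-\eta)g_t$. The first $N$ letters of $(G_t,B)$ are worth at most $f(O_K)-L$. The other $d+t$ letters therefore gain at least $L+(1-\eta)g_t$ in total. By \eqref{eq:sigma}, each gains at most $(g_{t+1}-g_t)/(1-\sigma)$. Hence
\[
g_{t+1}\ge g_t+(1-\sigma)\frac{L+(1-\eta)g_t}{d+t}.
\]
The right side increases with $g_t$, so induction and \eqref{eq:H} give
\begin{equation}\label{eq:greedy}
F_t(\emptyset)\ge g_t\ge LH_t,\qquad 0\le t\le N.
\end{equation}
The case $t=N$ is \eqref{eq:trunc}.

Second, we shift the current plan and append an action, a device familiar from model-predictive control \cite{MRRS00}. Let $U_k=f(A_k)+F_N(A_k)$ for $0\le k\le d$. For $k<d$, the letter $a_{k+1}$ begins a best $N$-letter continuation of $A_k$. So some $M=(A_{k+1},B)$ with $|B|=N-1$ has $f(M)=U_k$, and $|M|<K$. By \eqref{eq:sigma},
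\[
F_K(M)\le F_1(M)\Big(1+\frac{K-1}{1-\sigma}\Big)=\frac{F_1(M)}{p}.
\]
Appending a letter of maximal gain to $M$ and using \eqref{eq:eta}, we get $U_{k+1}\ge U_k+p(f(O_K)-\eta U_k)$. Equivalently,
\begin{equation}\label{eq:contract}
f(O_K)-\eta U_{k+1}\le(1-\eta p)(f(O_K)-\eta U_k).
\end{equation}
From stage $d+1$ on, the strategy is exact dynamic programming, so $f(A_K)=U_d$. Since $U_0=F_N(\emptyset)$, the bound \eqref{eq:beta} follows from \eqref{eq:trunc} and \eqref{eq:contract}.

\section{Appendix B: Proof of Theorem 2}

Write $\gamma=1-\sigma$. For $0\le t\le N$, set
\[
L=\frac1{1+H_N},\quad g_t=LH_t,\quad\tau_t=\frac{L+(1-\eta)g_t}{d+t}.
\]
Then $g_N+L=1$ and $g_{t+1}=g_t+\gamma\tau_t$. Also $(d+t+1)\tau_{t+1}=(d+t+\gamma(1-\eta))\tau_t$, so $\tau_t$ is nonincreasing.

\emph{The basic function.} Define $f^0$ on the letters $0,\ldots,N-1$ as follows. The first occurrence of letter $t$ gains $\gamma\tau_t$. Repetitions gain nothing, with one exception: if $t$ was the last of all $N$ letters to make its first appearance, each repetition of $t$ gains $\tau_t$.

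The optimal values of $f^0$ are $F^0_n(\emptyset)=g_n$ for $n\le N$, and $g_N+(n-N)\tau_0$ for $n\ge N$. In particular, $F_K^0(\emptyset)=1$. We claim that
\begin{equation}\label{eq:basic}
F^0_K(M)\ge1-\eta f^0(M)\quad\text{for all }M.
\end{equation}
Suppose that $M$ has $t<N$ distinct letters. Then $f^0(M)\le g_t$, and some unused letter has index at most $t$. Play the unused letters with that one last, and repeat it $d+t$ times. These $K$ letters gain at least
\[
g_N-f^0(M)+(d+t)\tau_t=1-f^0(M)+(1-\eta)g_t,
\]
which is at least $1-\eta f^0(M)$. If $M$ contains all $N$ letters, then $F_K^0(M)\ge K\tau_N=1-\eta g_N$ and $f^0(M)\ge g_N$. This proves \eqref{eq:basic}.

\emph{A delaying letter.} Add a letter $\diamond$, ignored by $f^0$, and let $q=1-\eta p$. If $M$ begins with exactly $w$ copies of $\diamond$, define $f$ by
\[
1-\eta f(M)=q^w(1-\eta f^0(M)).
\]
The gain of $\diamond$ is $pq^w$ until another letter appears, and zero afterwards. The gain of letter $t$ is $q^w\gamma\tau_t$ until it is used, and afterwards it is constantly $0$ or constantly $q^w\tau_t$. So $f$ is prefix-monotone, satisfies \eqref{eq:sigma}, and has diminishing returns if $\sigma=0$. By \eqref{eq:basic}, $F_K(M)\ge q^wF_K^0(M)\ge1-\eta f(M)$. This is \eqref{eq:eta}, once we show that $f(O_K)=1$.

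Let $R_t=1-\eta g_t$. For $t<N$,
\begin{equation}\label{eq:R}
R_t=\gamma\sum_{s=t}^{N-1}\tau_s+(d+t)\tau_t\le(K-\sigma)\tau_t,
\end{equation}
with equality for $t=N-1$. Hence $R_{t+1}=R_t-\eta\gamma\tau_t\le qR_t$, again with equality for $t=N-1$. That is,
\begin{equation}\label{eq:chain}
R_N=qR_{N-1}\le q^2R_{N-2}\le\cdots\le q^NR_0.
\end{equation}

To prove $f(O_K)=1$, we show that $q^w(1-\eta F^0_{K-w}(\emptyset))>1-\eta$ for $1\le w\le K$. By \eqref{eq:chain}, it suffices to treat $w\le d$. Then $0<pw<1$, and $\tau_0\ge p$ by \eqref{eq:R}. So the left side equals $q^w(1-\eta+\eta w\tau_0)$, which is at least
\[
(1-\eta pw)(1-\eta+\eta pw)=1-\eta+\eta^2pw(1-pw).
\]

\emph{The strategy.} By \eqref{eq:chain}, $F_N(\emptyset)=g_N$, which is equality in \eqref{eq:trunc}. Also by \eqref{eq:chain}, after $k$ copies of $\diamond$ the least value of $1-\eta f$ reachable in $N$ steps is $q^kR_N$, and a plan beginning with $\diamond$ attains it. The strategy may therefore play $\diamond$ in the first $d$ stages. It ends with $1-\eta f(A_K)=q^dR_N$, so $f(A_K)=\beta_N$.

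Finally, lower $q$ slightly. The strict inequalities giving $f(O_K)=1$ persist, and so do \eqref{eq:eta} and \eqref{eq:sigma}. Now $qR_{N-1}<R_N$, so $\diamond$ is forced in the first $d$ stages, and the ratio is arbitrarily close to $\beta_N$.

\section{Appendix C: Proof of Proposition 1}

By submodularity, the $N$ letters of $O_K$ with the largest gains are together worth at least $(N/K)f(O_K)$. Now \eqref{eq:contract}, with $\eta=1$ and $p=1/K$, gives the guarantee.

For tightness, take three disjoint groups of $K$, $N-1$, and $K$ elements. For a set with $y$, $b$, and $w$ elements from these groups, let
\[
1-f=\Big(1-\frac yK\Big)\Big(1-\frac b{K-1}\Big)\Big(1-\frac1K\Big)^w.
\]
Then $f$ is the probability of a union of events, so it is monotone submodular, and $f(O_K)=1$. If $y+b+w\le N$, then
\[
1-f\ge\frac{(d+b)(K-1-b)}{K(K-1)}\ge\frac dK,
\]
by concavity in $b\in[0,N-1]$. Equality holds at $(y,b,w)=(0,N-1,1)$. An element of the third group only rescales $1-f$. So the strategy may begin with $d$ such elements, and it then ends with $1-f=(1-1/K)^d\,d/K$.

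\section{Appendix D: Proof of Theorem 3}

The guarantee is Theorem~\ref{thm:bound}. For uniform tightness, it suffices to treat sequences with $K\to\infty$ and $N/K\to\theta\in[0,1]$. If $\theta=0$, the example of Appendix C suffices, so let $\theta>0$. Here $H_t=\sum_{j=d}^{d+t-1}1/j$.

We use a weighted sum of standard bad examples for the greedy strategy. Weighting such examples across scales is an idea from \cite{FLT04}; see also \cite{KSS21}. The additional feature here is that the summands must be unlocked in order of increasing weight.

\emph{Blocks.} Let $n=\lceil\sqrt{\ln K}\rceil+1$. Split $\{1,\ldots,K\}$ into consecutive blocks of sizes $n_b\in[n,2n]$. Give each position in block $b$ the weight $v_b=1/\max\{d,\sum_{c<b}n_c\}$. For position $i$ in block $b$,
\begin{equation}\label{eq:v}
\frac1{\max\{d,i-1\}}\le v_b\le\frac1{\max\{d,i-2n\}}.
\end{equation}
The total weight $Z=\sum_bn_bv_b$ is thus at most $1+H_N+2n/d$. Since $d(1+H_N)\ge d(1+\ln(K/d))\ge1+\ln K$, we have $Z\le(1+o(1))(1+H_N)$.

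For integers $0\le y_b\le n_b$ and $z_b\ge0$, put
\[
\ell(y,z)=\sum_bv_b(n_b-y_b)(1-1/n_b)^{z_b}.
\]
Call $(y,z)$ \emph{admissible} if $y_b>0$ implies $y_c=n_c$ for all $c>b$. Let $\ell_k$ be the minimum of $\ell$ over admissible pairs with $\sum_b(y_b+z_b)\le k$. Then $\ell_0=Z$ and $\ell_K=0$.

We bound $\ell_N$ by the computation behind the sharpness of Carleman's inequality. Take an admissible pair with total at most $N$, and let $m=K-\sum_by_b$. Then $m\ge d$ and $\sum_bz_b\le m-d$. By admissibility, $\ell$ is a sum of $m$ terms $v_b(1-1/n_b)^{z_b}$, one for each position $1,\ldots,m$. By \eqref{eq:v}, the product of their weights is at least
\[
\exp\Big(-\int_0^m\ln\max\{d,s\}\,\mathrm ds\Big)=m^{-m}e^{m-d}.
\]
The product of their other factors is at least $\prod_b(1-1/n_b)^{n_bz_b}\ge e^{-(m-d)n/(n-1)}$. The arithmetic-geometric mean inequality gives $\ell_N\ge e^{-1/(n-1)}$. Therefore
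\begin{equation}\label{eq:Zl}
Z/\ell_N\le(1+o(1))(1+H_N).
\end{equation}

\emph{The function.} The letters are $\diamond$ and the pairs $(b,j)$ with $0\le j\le n_b$. An occurrence of $(b,j)$ is a \emph{hit} if $j\ge1$, this letter has had no earlier hit, and every $(c,i)$ with $c>b$ and $i\ge1$ has had one. Otherwise it is a \emph{miss}. Let $y_b$ and $z_b$ count the hits and misses in block $b$, and let $w$ count the letters $\diamond$. The pairs $(y,z)$ that arise are exactly the admissible ones. For a number $q\in(0,1)$ chosen below, set
\begin{equation}\label{eq:blockf}
f=Z-q^w\ell(y,z).
\end{equation}
A hit and a miss in block $b$ gain, respectively,
\begin{equation}\label{eq:gains}
\kappa_b=q^wv_b(1-1/n_b)^{z_b}\quad\text{and}\quad\kappa_b(1-y_b/n_b).
\end{equation}
Both are nonnegative and nonincreasing along a string, and they agree while $y_b=0$. So a letter with $j\ge1$ has the first gain up to its hit and the second afterwards. The letter $(b,0)$ always has the second, and $\diamond$ gains $(1-q)q^w\ell$. Thus $f$ is prefix-monotone with diminishing returns.

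Now prepend a string $M$ to $B$. By downward induction on $b$, every letter with a hit in $B$ has a hit no later in $(M,B)$. So none of $y_b$, $y_b+z_b$, and $w$ decreases. Turning a miss into a hit does not increase $\ell$, because $n_b-y_b-1\le(n_b-y_b)(1-1/n_b)$. Hence $f$ is postfix-monotone. Clearly $f(O_K)=Z$.

\emph{The strategy.} Let
\[
q_*=\max_{1\le w\le N}(\ell_N/\ell_{N-w})^{1/w},\qquad q=(1-K^{-2})q_*.
\]
Then $\min_{0\le w\le N}q^w\ell_{N-w}$ is attained only at $w\ge1$, and it is at least $(1-K^{-2})^N\ell_N$. The position of $\diamond$ in a string does not matter, so the strategy may begin with $d$ copies of $\diamond$. Its relative loss is then
\begin{equation}\label{eq:loss}
\frac{q^d}{Z}\min_wq^w\ell_{N-w}\ge(1-o(1))\frac{q_*^d}{1+H_N}.
\end{equation}

It remains to show that $\liminf q_*^d\ge e^{-(1-\theta)}$. If $\theta=1$, take $w=N$. Then $q_*^d\ge(\ell_N/Z)^{d/N}\to1$, by \eqref{eq:Zl} and $H_N\le1+\ln(K/d)$.

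If $\theta<1$, then $H_N$ is bounded. Apply \eqref{eq:greedy} to $f$ restricted to strings without $\diamond$, to get $Z-\ell_t\ge\ell_NH_t$. For $w=\lfloor\zeta K\rfloor$ with $0<\zeta<\theta$, this and \eqref{eq:Zl} give
\[
\frac{\ell_{N-w}}{\ell_N}\le\frac Z{\ell_N}-H_{N-w}\le1-\ln(1-\zeta)+o(1).
\]
So $\liminf q_*^d\ge(1-\ln(1-\zeta))^{-(1-\theta)/\zeta}$. Letting $\zeta\to0$ completes the proof.

\section{Appendix E: Proof of Theorem 4}

Let $D=\lceil d\sqrt\lambda\rceil$ and $n=N-D-1$, which is positive for large $\lambda$. Take an alphabet of $P$ letters that includes $0,\ldots,n-1$ and $\star$. Draw independent uniform letters $s_1,\ldots,s_D$.

In the first $D$ positions, every letter gains $1/d$. The following rules govern the later positions and refer only to occurrences there.
\begin{itemize}
\item Letters $0,\ldots,n-1$ behave as in the function $f^0$ of Appendix B, with $\gamma=1$ and $\tau_t=1/(d+D+t)$.
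\item The first $\star$ gains $1/d$. Its repetitions gain $1/d$ if, for some $j\le D$, the $j$th letter of the string is $s_j$ and the first $\star$ is in position $N+j-1$ or later. Otherwise they gain nothing.
\item All other letters gain nothing.
\end{itemize}
This $f$ is prefix-monotone with diminishing returns. Put $C=\sum_{t<n}\tau_t\le\lambda$ and $Z=(D+1)/d+C+1$.

Every $M$ can be extended by $K$ letters to reach $Z$. If $|M|=j-1<D$, play $s_j$ next, play $0,\ldots,n-1$ in positions $D+1,\ldots,N-1$, and play $\star$ in positions $N+j-1,\ldots,K+j-1$. If $|M|\ge D$, first play $\star$. When $t<n$ numbered letters have been used, proceed as in the proof of \eqref{eq:basic}, which leaves $d+D+t$ repetitions that each gain at least $\tau_t$. When all have been used, $K-1$ repetitions each gain at least $1/(K-2)$. In both cases the repetitions gain at least $1$.

No string of length $K$ exceeds $Z$. If a numbered letter gains on a repetition, then all $n$ have been used, and the other $D+1+d$ positions gain at most $1/d$ each. Otherwise the numbered letters gain at most $C$, and $\star$ gains at most $d+1$ times. Hence $f(O_K)=Z$, and $f$ has curvatures $(1,0)$.

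If the $j$th letter differs from $s_j$ for every $j\le D$, then $\star$ gains at most once. The same count bounds the value by
\[
\frac{D+1}d+C+d\tau_0=Z-\frac D{d+D}.
\]
On strings of length at most $j-1+N$, the function $f$ does not depend on $s_j$. So a scheme of range $N$ matches some $s_j$ with probability at most $D/P$. For some choice of the $s_j$, its expected relative loss is therefore at least
\[
\Big(1-\frac DP\Big)\frac{D}{(d+D)Z}\ge\Big(1-\frac DP\Big)\frac{\sqrt\lambda}{(1+\sqrt\lambda)(\lambda+\sqrt\lambda+3)}.
\]
Taking $P$ large gives the result.

\section{Appendix F: Proof of Theorem 6}

Adaptive submodularity gives \eqref{eq:sigma} with $\sigma=0$. For \eqref{eq:eta} we argue as in \cite{GoK11}. Run $M$, and then run an optimal policy as if nothing had been observed. The same set is selected if the two are run in the opposite order, so by adaptive monotonicity its expected utility is at least $f(O_K)$. Hence $\eta=1$, and Theorem~\ref{thm:adp} gives the guarantee.

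For tightness, Appendix C again covers $\theta=0$. For $\theta>0$ we simulate the function of Appendix D, hiding the good items among decoys in the manner of \cite{NeW78}. Fix $K$ and $N$.

\emph{Items.} Draw independent uniform $\omega_{b,j}\in\{1,\ldots,P\}$ for $1\le j\le n_b$, and an independent uniform vector $s\in\{\pm1\}^K$. There are $K$ items $\diamond_i$, and $\diamond_i$ shows $s_i$. There are also \emph{block items} $(b,j,\mu,\nu)$, where $0\le j\le n_b$, $\mu$ is a guess of all the $\omega_{c,i}$ with $c>b$, and $\nu\in\{\pm1\}^K$. A block item is \emph{genuine} if $j\ge1$ and $\mu$ is correct. A genuine item shows $\omega_{b,j}$, and any other block item shows a blank.

For a set $S$, let $y_b$ be the number of distinct $j$ among its genuine items in block $b$. Let $y_b+z_b$ be its number of items in block $b$, and let $w$ count its items $\diamond_i$. Define $u_0$ by \eqref{eq:blockf}.

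Adding a block item gains one of the two amounts in \eqref{eq:gains}. As $S$ grows, an item can pass from the first amount to the second, but not back. The gain of $\diamond_i$ is also nonincreasing. So $u_0$ is monotone submodular in every realization. Moreover, the observations determine each gain: if $y_b=0$ the two amounts agree, and if $y_b>0$ the correct $\mu$ for block $b$ is known. Hence $u_0$ is adaptive monotone and adaptive submodular.

\emph{Breaking ties.} Let $T(S)$ be the sum of $\langle\nu,s\rangle$ over the block items of $S$ if $|S|\le K$, and let $T(S)=0$ otherwise. Then $|T|\le K^2$. Let $\chi(0)=0$ and $\chi(k+1)-\chi(k)=4K^2\max\{K+1-k,0\}$. The gains of $T(S)+\chi(|S|)$ lie within $2K^2$ of $4K^2(K+1-|S|)$ for $|S|\le K$, and they vanish for $|S|>K$. They are therefore nonnegative and nonincreasing in $|S|$, under any conditioning. So, for $\epsilon>0$,
\[
u=u_0+\epsilon\big(T(S)+\chi(|S|)\big)
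\]
has all the required properties, and its optimal $K$-step value is at least $Z$.

Consider a policy that selects at most $K$ items. Let $I$ be the number of pairs consisting of an item $\diamond_i$ and a block item selected after it. A sign that has not been shown has conditional mean zero, so $\Ex[T]\le\Ex[I]$. Equality holds if each $\nu$ copies the signs shown so far.

\emph{The scheme.} Consider a modified experiment in which an item of block $b$ is treated as not genuine if it is selected before all $\omega_{c,i}$ with $c>b$ have been shown. There, unshown coordinates stay uniform given the history. So the modified and true experiments agree for $K$ steps with probability at least $1-K/P$.

Suppose that $k\le d$ items $\diamond_i$, and no others, have been selected. By adaptive monotonicity, we need only compare $N$-step policies that select a new item at each step. In the modified experiment, each run of such a policy follows a \emph{plan}, that is, a sequence of hits, misses, and $w$ further items $\diamond_i$ that respects the order of the blocks. Give the plan the score
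\[
Z-q^{k+w}\ell(y,z)+\epsilon I+\epsilon\chi(k+N).
\]
The expected utility of the policy is at most its average score, and the score of any one plan can be attained. There are finitely many plans, and their scores do not depend on $P$.

For small $\epsilon$, every best plan has $w\ge1$, by the choice of $q$. If such a plan began with a block item, moving an item $\diamond_i$ to the front would strictly increase $I$. So every best plan begins with an item $\diamond_i$. For large $P$, such an item is then a best first action in the true experiment as well.

The scheme may thus select $d$ items $\diamond_i$ first, after which it acts optimally. Let $P\to\infty$ and then $\epsilon\to0$. Its expected utility tends to $Z-q^d\min_wq^w\ell_{N-w}$, and \eqref{eq:loss} and the bounds on $q_*^d$ complete the proof.

\end{document}
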